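# Benign Explosion in Deep Residual Networks: Generalization Beyond the $1/L$ Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization guarantees for residual networks with blocks $x\mapsto x+\theta\,\mathrm{ReLU}(W^\top x)$ assume $\theta=O(1/L)$, where $L$ is the depth. At larger scales the activations explode and all inputs collapse onto one ray, both exponentially in $\theta L$. We show that the network learns anyway. For every $\theta$ up to $L^{-1/2}$, apart from a factor polynomial in the width and in $\log L$, gradient flow on all layers reaches small test error. The width, sample size and training time do not depend on $L$. The same holds for gradient descent with sufficiently small steps. The reason is that the residual blocks jointly act as a Lorentz boost, which shrinks angles but preserves the unnormalized margin. We also find the scale at which distance from initialization stops explaining generalization. For $\theta=L^{-a}$, a depth-independent bound holds over a whole Euclidean ball of weights if $a>2/3$. If $1/2<a<2/3$, the same ball shatters arbitrarily large sets, although gradient flow still generalizes.

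## 1 Introduction

Skip connections make it possible to train networks with thousands of layers, and much theoretical work has tried to explain why depth costs these networks so little. The usual argument scales the residual branches down until the forward and backward passes are bounded independently of the depth. The network is then nearly linear in its weights around initialization, and optimization and generalization both follow from the linear approximation.

Frei, Cao and Gu (2019) carried out this program for blocks $x_l=x_{l-1}+\theta\sigma(W_l^\top x_{l-1})$, where $\sigma$ is the ReLU. They showed that gradient descent stays in a neighborhood of initialization that contains a good classifier and has low complexity, at a width only logarithmic in $L$. They assume $\theta=1/\Omega(L)$, and their proof that the hidden layers keep a margin $\gamma$ takes $\theta L\le c\gamma$. At that scale the whole residual stack is a small perturbation of the identity.

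There is a good reason for the restriction. These branches have nonnegative outputs, so their contributions add up instead of cancelling. The activations grow exponentially in $\theta L$, which Hanin and Rolnick (2018) identified as a failure mode of training. But is the restriction needed for learning? Take $\theta=L^{-0.6}$, fix the width, and let $L$ grow. The last hidden vectors then have norm $\exp(\Theta(L^{0.4}))$ and pairwise angles $\exp(-\Omega(L^{0.4}))$. We ask whether training such a network can still produce a classifier that generalizes.

### 1.1 Our Contributions

We keep the architecture, initialization, loss and data assumption of Frei et al. (2019), and we train all layers at the same rate. Let $m$ be the width, $d$ the input dimension and $\varepsilon$ the target error.

1. **Learning up to the scale $L^{-1/2}$.** Suppose $\theta\le L^{-1/2}/\mathrm{poly}(m,\log L)$. Then width $m=\tilde O(\gamma^{-4}\varepsilon^{-2})$ and $n=\tilde O(m(m+d)/\varepsilon)$ samples suffice for test error $\varepsilon$. Neither quantity depends on $L$, even logarithmically, and neither does the training time (Corollary 3.7).
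2. **What the blocks compute.** Throughout training, the residual stack is an explicit Lorentz boost, up to small errors in its scale, in its limiting ray and in the features. The errors remain small however large $\theta L$ is (Lemma 4.1).
3. **A threshold at $L^{-2/3}$.** Below this scale our generalization bound holds over the entire unit Euclidean ball around initialization. Above it, a ball of radius $O(m^{-1/2})$ shatters any given finite set once $L$ is large. The layerwise neighborhoods of Frei et al. do so as soon as $\theta L\to\infty$ (Theorem 3.8).

Between $L^{-2/3}$ and $L^{-1/2}$, the first result therefore needs information about the algorithm beyond our bound on the distance it travels. We show that the gradient is spread evenly over neighboring layers. As a result, training switches far fewer ReLUs than an arbitrary perturbation of the same size can.

### 1.2 Additional Related Work

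For centered branches, $L^{-1/2}$ is known to be the scale at which the forward pass stops being stable (Zhang et al., 2019; Marion et al., 2025). Zhang et al. prove convergence of gradient descent up to that scale, with a width growing like $L^7$. Marion et al. study initialization and explicitly exclude the block considered here. Both papers control the forward pass with martingales, as we do after removing the drift. Our networks are unstable in their sense whenever $\theta L\to\infty$.

Chizat (2025) treats deep residual networks with smooth blocks as stochastic approximations of a mean ODE, over a fixed number of training steps; see also Chaintron et al. (2026). He notes that for our block the nonzero mean rules out the linearized regime that centered blocks enter beyond $1/L$. We use the same averaging idea, but over an unbounded range of $\theta L$ and along the whole training path. E et al. (2019) obtain fixed-width guarantees for a different skip architecture, which stays close to a random feature model. To our knowledge, no earlier guarantee for the present architecture allows $\theta L\to\infty$ at a width independent of $L$.

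The surrogate loss and the data assumption come from Cao and Gu (2019). Our last-layer gradient bound adapts the argument of Frei et al. Counting switched ReLUs through small initial preactivations follows Li and Liang (2018) and Allen-Zhu et al. (2019). Bounding path length by a gradient inequality is the Łojasiewicz argument, used for overparameterized models by Oymak and Soltanolkotabi (2019). Our identity between adjacent layers is related to the balancedness identities of Du et al. (2018). At fixed depth, Ji and Telgarsky (2020) and Chen et al. (2021) obtain a better dependence on $\varepsilon$, which we do not try to match.

## 2 Network Architecture and Optimization Problem

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\hat z=z/\|z\|$. For a tuple of matrices, $\|W\|^2=\sum_l\|W_l\|_F^2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

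Let $L\ge3$, and let all hidden layers have the same even width $m$. With $A_l=W_l^\top$, the network is
$$x_1=\sigma(A_1x),\qquad x_l=x_{l-1}+\theta\sigma(A_lx_{l-1})\quad(2\le l\le L),\qquad f_W(x)=v^\top\sigma(A_{L+1}x_L).$$
The vector $v\in\{\pm1\}^m$ is fixed and its entries sum to zero. The weight vector $w_{l,j}$ of neuron $(l,j)$ is row $j$ of $A_l$. We write $\Psi_W$ for the residual stack $x_1\mapsto x_L$, and $x_{l,i}$ for the hidden vectors of the $i$-th sample.

Given i.i.d. samples $(x_i,y_i)_{i\le n}$ from $\mathcal D$, with $y_i\in\{\pm1\}$, and $\ell(z)=\log(1+e^{-z})$, the empirical loss and the surrogate loss are
$$L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \mathcal E_S(W)=-\frac1n\sum_i\ell'(y_if_W(x_i)).$$

A *gate choice* for a forward pass assigns to each layer a diagonal $0/1$ matrix $D_l$. Its entries are $1$ at positive preactivations, $0$ at negative ones, and arbitrary at zero. Let $\partial L_S(W)$ be the convex hull of the outputs of backpropagation over all gate choices. For $G\in\partial L_S(W)$, the component corresponding to $A_l$ is denoted $G_l$.

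A *gradient flow* is an absolutely continuous curve with $\dot W\in-\partial L_S(W)$ almost everywhere. *Gradient descent* is any sequence with $W^{(k+1)}\in W^{(k)}-\eta\,\partial L_S(W^{(k)})$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, along any absolutely continuous curve of weights or inputs, the chain rule holds almost everywhere for every gate choice (cf. Bolte and Pauwels, 2021). In particular, every gradient flow satisfies
$$\tfrac{d}{dt}L_S(W(t))=-\|\dot W(t)\|^2.\tag{2.1}$$
The map $\partial L_S$ is locally bounded, and it has a closed graph and nonempty convex values. For such maps local solutions exist, and uniform limits of Euler polygons with vanishing step are solutions (Filippov, 1988, §7). By (2.1), $\|W(t)-W(0)\|^2\le tL_S(W(0))$, so solutions are global.

**Coordinates.** Let $\mathbf e=m^{-1/2}(1,\dots,1)^\top$ and $P=I-\mathbf e\mathbf e^\top$, and set
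$$\kappa=1/\sqrt\pi,\qquad T=\theta(L-1),\qquad R=e^{\kappa T}.$$
If $A$ has i.i.d. $N(0,2/m)$ entries, then $\mathbb E\,\sigma(Az)=\kappa\|z\|\mathbf e$. Let $\Phi_t$ be the flow of $\dot z=\kappa\|z\|\mathbf e$. It fixes $Pz$ and multiplies the pair $(\|z\|,\mathbf e^\top z)$ by $\begin{pmatrix}\cosh\kappa t&\sinh\kappa t\\ \sinh\kappa t&\cosh\kappa t\end{pmatrix}$. This is a Lorentz boost of the light cone $\{(\|z\|,z)\}$.

Let $\mathcal K$ be the nonnegative orthant without the origin. Every block maps $\mathcal K$ into itself and does not decrease norms there. For $z\in\mathcal K$ and $u\perp\mathbf e$, define
$$\rho(z)=\frac{\|z\|+\mathbf e^\top z}2,\qquad \xi(z)=\frac{Pz}{\rho(z)},\qquad Z(u)=u+\Big(1-\frac{\|u\|^2}4\Big)\mathbf e .$$
Then $z=\rho(z)Z(\xi(z))$, so $\xi$ is a stereographic coordinate on rays. In these coordinates the boost is linear:
$$\rho(\Phi_tz)=e^{\kappa t}\rho(z),\qquad \xi(\Phi_tz)=e^{-\kappa t}\xi(z).\tag{2.2}$$
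Equivalently,
$$\Phi_T(z)=\rho(z)\,[R\mathbf e+\phi(z)],\qquad \phi(z):=\xi(z)-\frac{\|\xi(z)\|^2}{4R}\mathbf e .$$

The set $\Omega=\xi(\mathcal K)=\{u\perp\mathbf e:Z(u)\ge0\}$ is convex, because each coordinate of $Z$ is concave. On $\Omega$ we have $\|u\|\le2$ and $1\le\|Z(u)\|\le2$. The first three derivatives of $\xi$ and $\log\rho$ are bounded by absolute constants on $\mathcal K\cap\{\|z\|\ge1/2\}$.

## 3 Main Theory

Fix $\varepsilon,\delta\in(0,1/2)$ and let $\Lambda=\log(mn/\delta)$. The first two assumptions are those of Frei et al. (2019).

**Assumption 3.1 (Data).** Inputs have unit norm. There are $\gamma>0$ and a function $c^*:\mathbb R^d\to[-1,1]$ such that
$$y\,\mathbb E_{w\sim N(0,I_d)}[c^*(w)\sigma(w^\top x)]\ge\gamma\qquad\text{for all }(x,y)\in\operatorname{supp}\mathcal D.$$

**Assumption 3.2 (Gaussian initialization).** The entries of the initial weights $W^0$ are i.i.d. $N(0,2/m)$.

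The third assumption replaces $\theta=1/\Omega(L)$.

**Assumption 3.3 (Residual scale).** For a sufficiently large absolute constant $C_0$ and some $\nu>0$,
$$\nu\le\Big(\frac{\delta}{m\log L}\Big)^{C_0},\qquad 0<\theta\le\frac{\nu^8}{\sqrt L}.$$

For fixed $m$ and $\delta$, this holds with $\theta=L^{-a}$ for any $a>1/2$ and all large $L$. The three assumptions are in force except in Theorem 3.8(ii).

We next define the class of networks that training explores. Let $p_1=\mathbf e$, and let $p_2,\dots,p_L$ be its trajectory through the blocks at initialization. The numbers $\mu_{l,j}=\langle w^0_{l,j},\hat p_{l-1}\rangle$ are i.i.d. $N(0,2/m)$.

**Definition 3.4.** A neuron $(l,j)$ with $2\le l\le L$ is *exposed* at $W$ if $\|w_{l,j}-w^0_{l,j}\|\ge|\mu_{l,j}|/2$. Let $N(W)$ be the number of exposed neurons, and let
$$\mathcal V=\{W:\ \|W-W^0\|\le1,\ \ \theta N(W)\le\nu\}.$$

An exposed neuron has moved by an amount comparable to what is needed to switch its gate. Our first theorem says that training finds a small surrogate loss while exposing few neurons.

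**Theorem 3.5.** Suppose $m\ge C\Lambda^2\gamma^{-4}\varepsilon^{-2}$, and let $t_*=C\Lambda/(\gamma^2\varepsilon^2m)$. With probability at least $1-\delta$, the following hold.

(i) Every gradient flow from $W^0$ has a time $t\le t_*$ with $\mathcal E_S(W(t))\le\varepsilon$. Up to that time it stays in $\mathcal V$ and has length at most $C\Lambda/(\gamma\varepsilon\sqrt m)$.

(ii) There is $\eta_0>0$, depending on the initialized network and the sample, such that gradient descent from $W^0$ with any step $\eta\le\eta_0$ has an iterate $W^{(k)}\in\mathcal V$ with $k\eta\le t_*$ and $\mathcal E_S(W^{(k)})\le2\varepsilon$.

The second theorem bounds the test error on $\mathcal V$ in terms that involve neither the depth nor the size of the activations.

**Theorem 3.6.** Suppose $m\ge C\Lambda$. With probability at least $1-\delta$, every $W\in\mathcal V$ satisfies
$$\mathbb P_{\mathcal D}\big(yf_W(x)\le0\big)\le8\,\mathcal E_S(W)+\frac{Cm(m+d)\Lambda}{n}.$$

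Together they give the learning guarantee.

**Corollary 3.7.** Suppose
$$m\ge C\gamma^{-4}\varepsilon^{-2}\log^2\frac d{\gamma\varepsilon\delta},\qquad n=\Big\lceil\frac{Cm(m+d)}\varepsilon\log\frac{md}{\varepsilon\delta}\Big\rceil.$$
With probability at least $1-\delta$, every gradient flow from $W^0$ reaches test error at most $\varepsilon$ within time $C\Lambda/(\gamma^2\varepsilon^2m)$. So does gradient descent with any sufficiently small step, with time measured as $k\eta$.

The time bound is not a bound on the number of iterations. By Lemma 4.2(ii), the initial gradient can have norm of order $R\sqrt m$, and then the step must be exponentially small in $\theta L$ even to remain in the unit ball. We give no quantitative lower bound on $\eta_0$. Also, the sample size grows with the width, and Assumption 3.3 improves on $\theta=1/L$ only when $L$ exceeds a polynomial in $m/\delta$. The results concern networks that are overparameterized through their depth.

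Our last theorem determines when the constraint on exposed neurons can be dropped from $\mathcal V$.

**Theorem 3.8.**

(i) If also $\theta L^{2/3}\le\nu^2$, then with probability at least $1-\delta$ the set $\mathcal V$ is the whole ball $\{\|W-W^0\|\le1\}$.

(ii) Suppose only Assumption 3.2. Fix $m\ge C(d+\log(1/\delta))$, distinct unit vectors $x_1,\dots,x_{n_0}$ with $n_0$ arbitrary, and $\Gamma>0$. Let $L\to\infty$ with $\theta L\to\infty$ and $\theta^2L\to0$. With probability at least $1-\delta-o(1)$, for every $y\in\{\pm1\}^{n_0}$ there is $W$ with $y_if_W(x_i)\ge\Gamma$ for all $i$, and
$$W_1=W_1^0,\qquad\|W_{L+1}-W_{L+1}^0\|_F\le C\sqrt{\log(1/\delta)/m},$$
$$\max_{2\le l\le L}\|W_l-W_l^0\|_F=O\Big(\frac1{\theta L}\Big),\qquad\sum_{l=2}^L\|W_l-W_l^0\|_F^2=O\Big(\frac1{\theta^3L^2}\Big).$$
The constants in $O(\cdot)$ do not depend on $\theta$ or $L$.

For example, let $\mathcal D$ be uniform on $n_0\gg n$ points that are linearly separable through the origin with constant margin. Assumption 3.1 then holds, with $c^*$ the sign of the separating linear function. Take $\theta=L^{-a}$ with $1/2<a<2/3$ and $L$ large. By part (ii), a ball of radius $C\sqrt{\log(1/\delta)/m}$ contains a network with arbitrarily small surrogate loss and test error at least $1-n/n_0$. So the exponent $2/3$ in part (i) is sharp. The same example applies to the neighborhoods $\{\max_l\|W_l-W_l^0\|_F\le\tau\}$ of Frei et al., at this radius, for every $1/2<a<1$.

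## 4 Proof Sketch of the Main Theory

We state four key lemmas, proved in Appendix B, and then explain how they combine. From now on $K$ denotes a quantity of the form $(m\log L/\delta)^C$, whose exponent may change between occurrences but does not depend on $C_0$. We choose $C_0$ last, so that
$$K\nu\le\sqrt\nu\le m^{-2}$$
for every $K$ that occurs. The lemmas hold together with probability $1-C\delta$, and rescaling $\delta$ gives the stated theorems.

**Lemma 4.1 (The stack is a boost).** For every $W\in\mathcal V$ there is a vector $\bar p$ with $\|\bar p-\mathbf e\|\le\sqrt\nu$ such that, for all $z\in\mathcal K$,
$$\Psi_W(z)=\lambda\,\rho(z)\,\big[R\bar p+\phi(z)+r\big],\qquad|\log\lambda|\le\sqrt\nu,\quad\|r\|\le\sqrt\nu,$$
where $\lambda=\rho(\Psi_Wz)/(R\rho(z))$.

The error $R(\bar p-\mathbf e)$ may be enormous, but it is the same for all inputs. The input-dependent error $r$ is not multiplied by $R$. Thus the explosion acts on the last layer like a large bias, and the features $\phi(z)$ survive at unit scale.

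Define the normalized outputs $F_i=Rf_W(x_i)/\rho(x_{L,i})$. We call $W$ *saturated* if all $F_i>2\Lambda$ or all $F_i<-2\Lambda$. In the next three lemmas we assume
$$m\ge C\Lambda\gamma^{-2},\qquad W\in\mathcal V,\qquad\|W-W^0\|\le c_1\gamma,\qquad G\in\partial L_S(W),$$
where $c_1$ is a small absolute constant.

**Lemma 4.2 (Gradient lower bounds).**

(i) $\|G\|\ge c\gamma\sqrt m\,\mathcal E_S(W)$.

(ii) Suppose $W$ is saturated and $\mathcal E_S(W)\ge C/m$. Let $\mathsf p$ be the fraction of misclassified samples. Then $\mathsf p\ge\mathcal E_S(W)/2$ and $\|G\|\ge c\sqrt m\,R\,\mathsf p$. Moreover, each row of $G_{L+1}$ has norm at most $C\|G\|/\sqrt m$.

**Lemma 4.3 (Loss after saturation).** We have $\max_i|f_{W^0}(x_i)|\le CR\sqrt\Lambda$. For any fixed constant $C_1$, suppose that $W$ is not saturated and
$$\|W-W^0\|\le C_1\sqrt{\Lambda/m},\qquad\max_j\|w_{L+1,j}-w^0_{L+1,j}\|\le C_1\sqrt\Lambda/m.$$
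Then $L_S(W)\le C\Lambda$, where $C$ depends only on $C_1$.

For the last lemma we group the blocks into consecutive *windows* $I_1,\dots,I_M$. If $T\le2$ there is one window. Otherwise each window has $\lceil1/\theta\rceil$ blocks, with any leftover blocks appended to the last. The durations $t_k=\theta|I_k|$ are at most $4$, and at least $1$ when $T>2$. Let $T_k=t_1+\dots+t_k$, and let a subscript $I_k$ restrict a tuple to that window.

A *budget* for $W$ is a sequence with $\tau_k\ge\|(W-W^0)_{I_k}\|$ and $\sum_k\tau_k^2\le1$. Given a budget, put
$$a_k=(2/3)^k+\theta+\sqrt\theta\sum_{k'\le k}(2/3)^{k-k'}\tau_{k'} .$$
This will bound, up to a constant, the angle between any hidden vector in window $k$ and the reference trajectory. Since $\theta M\le\theta+\theta^2L\le2\nu^8$, Cauchy–Schwarz gives
$$\sum_k\min(\theta^{1/3},a_k)\le C\big(\theta^{1/3}\log(1/\theta)+\theta M+\sqrt{\theta M}\big)\le C\nu^2.\tag{4.1}$$
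Call window $k$ *late* if $a_k\le\theta^{1/3}$.

**Lemma 4.4 (The gradient is spread over layers).** There is $K_1=(m\log L/\delta)^C$ such that the following holds for every budget. If $(l,j)$ lies in a late window $I_k$, is not exposed, and has $|\mu_{l,j}|>K_1a_k$, then row $j$ of $G_l$ has norm at most
$$K\Big(\sqrt\theta\,\|G_{I_k}\|+\theta\big(1+L_S(W)\big)\Big).$$

A window has about $1/\theta$ layers, so $\sqrt\theta\|G_{I_k}\|$ is an equal share of its gradient.

*Sketch for Theorem 3.5.* While the network is saturated, the loss and the gradient both carry a factor $R$. This phase therefore ends after a path of length $\tilde O(m^{-1/2})$. The loss is then logarithmic by Lemma 4.3, and Lemma 4.2(i) bounds the rest of the path. Integrating Lemma 4.4 shows that, in late windows, only neurons with $|\mu_{l,j}|\le Ka_k$ become exposed. By (4.1), the flow stays in $\mathcal V$.

*Sketch for Theorem 3.6.* The vector $\rho(z)[R\bar p+\phi(z)]$ is linear in $(z,\|z\|)$. Up to a positive factor, every network in $\mathcal V$ is therefore close to a shallow model with $O(m(m+d))$ parameters. We count the sign patterns of these models, a method that is insensitive to the size of $R$.

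*Sketch for Theorem 3.8.* About $\beta L$ neurons have $|\mu_{l,j}|\le\beta$. Once the inputs have collapsed, moving such a neuron by $O(\beta)$ places its kink anywhere among them. These moves have total effect $\theta\beta L$ and total squared cost $\beta^3L$. An effect of order one thus costs $1/(\theta^3L^2)$.

## 5 Conclusions

For residual branches that end in a ReLU, the scale $1/L$ marks the end of a stable forward pass but not the end of learning. Euclidean distance from initialization certifies generalization up to $L^{-2/3}$ and no further. Gradient flow continues to generalize up to $L^{-1/2}$, apart from logarithmic factors in the depth, because it spreads its updates across layers. We have not shown that learning fails beyond $L^{-1/2}$, and we have not determined how many discrete steps are needed when $\theta L$ is large.

## Appendix A. Proofs of Main Theorems and Corollaries

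### A.1 Proof of Theorem 3.5

Fix a gradient flow. Let $N^*(t)$ count the neurons exposed at some time in $[0,t]$. Almost surely $N^*(0)=0$. Exposure is a closed condition, so $N^*$ is a right-continuous step function.

Let $\bar t$ be the first time at which $\mathcal E_S\le\varepsilon$, or the path length reaches $c_1\gamma$, or $\theta N^*>\nu$. On $[0,\bar t)$ all four key lemmas apply and $\mathcal E_S>\varepsilon\ge C/m$.

We use the following consequence of (2.1). If $\|\dot W\|\ge g$ on an interval that begins with loss $L_0$, then the path on that interval has length at most $L_0/g$ and duration at most $L_0/g^2$.

**First phase.** Let $[0,t')$ be the longest initial subinterval of $[0,\bar t)$ on which $W(t)$ is saturated. Suppose it is nonempty. The common sign of the outputs is constant on it, and so is $\mathsf p\ge\varepsilon/2$.

By (B.6) below, correctly classified samples have $|f_W(x_i)|\ge\Lambda$, and hence loss at most $1/m$. Lemma 4.3 then gives $L_S(W^0)\le C\mathsf pR\sqrt\Lambda$. By Lemma 4.2(ii), this phase has length at most $C\sqrt{\Lambda/m}$, and
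$$t'\le\frac{C\sqrt\Lambda}{m\varepsilon},\qquad\int_0^{t'}L_S\,dt\le\frac{C\Lambda}m .$$
By the same lemma, each last-layer neuron moves by at most $C\sqrt\Lambda/m$.

**Second phase.** If $t'<\bar t$, then $W(t')$ is not saturated, and Lemma 4.3 gives $L_S(W(t'))\le C\Lambda$. This includes the case $t'=0$. On $[t',\bar t)$, Lemma 4.2(i) gives $\|\dot W\|\ge c\gamma\varepsilon\sqrt m$. Adding the two phases and using the width assumption,
$$\text{length}\le\frac{C\Lambda}{\gamma\varepsilon\sqrt m}<c_1\gamma,\qquad\bar t\le t_*,\qquad\int_0^{\bar t}(1+L_S)\,dt\le C.\tag{A.1}$$

**Exposed neurons.** Let $\tau_k=\int_0^{\bar t}\|\dot W_{I_k}\|\,dt$. By Minkowski's inequality $\sum_k\tau_k^2\le1$, so this is a budget for every $W(t)$ with $t\le\bar t$. For the same reason, the squared path lengths of the individual neurons sum to at most $1$. Let $n_k^*$ be the contribution of window $k$ to $N^*(\bar t)$.

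At most $4\theta^{-2/3}$ neurons with $|\mu_{l,j}|>\theta^{1/3}$ are ever exposed. Counting the others with (E2) of Lemma B.2 gives $\theta n_k^*\le K\theta^{1/3}$ in every window.

Now consider a neuron in a late window with $|\mu_{l,j}|>K_1a_k$ that is exposed by time $\bar t$. Lemma 4.4 applies to it until its first exposure. Integrating and using (A.1),
$$|\mu_{l,j}|/2\le K(\sqrt\theta\,\tau_k+\theta)\le Ka_k.$$
So every neuron counted by $n_k^*$ has $|\mu_{l,j}|\le Ka_k$, and (E2) gives $\theta n_k^*\le Ka_k$.

By (4.1), $\theta N^*(\bar t)\le K\nu^2<\nu$. The last two stopping conditions therefore fail at $\bar t$, so $\mathcal E_S(W(\bar t))\le\varepsilon$. This proves (i).

**Gradient descent.** Suppose (ii) fails along a sequence of steps tending to zero. Stop the corresponding Euler polygons when they leave the ball of radius $1+\sqrt{t_*L_S(W^0)}$ around $W^0$. They are uniformly Lipschitz, so a subsequence converges uniformly on $[0,t_*]$. The limit is a gradient flow until it reaches the boundary, which by (2.1) it never does.

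For this flow, $W(\bar t)$ lies in the interior of $\mathcal V$, since $N$ is upper semicontinuous and integer valued. The iterates with index $\lfloor\bar t/\eta\rfloor$ converge to $W(\bar t)$. They eventually lie in $\mathcal V$ and have $\mathcal E_S\le2\varepsilon$, a contradiction. ∎

### A.2 Proof of Theorem 3.6

With probability $1-C\delta$, Lemma 4.1 holds, $\|A^0_{L+1}\|\le C$, and $\|\sigma(A_1^0x_i)\|\le2$ for all $i$. Fix $W\in\mathcal V$ and write $z=\sigma(A_1x)$. Since
$$\rho(z)\phi(z)=Pz-\frac{\|z\|-\mathbf e^\top z}{2R}\,\mathbf e,$$
there is $U\in\mathbb R^{m\times(m+1)}$ with $A_{L+1}\rho(z)[R\bar p+\phi(z)]=U(z,\|z\|)$ for all $z\in\mathcal K$. Put $h(x)=v^\top\sigma(U(z,\|z\|))$. Lemma 4.1 gives
$$|f_W(x)/\lambda-h(x)|\le C\sqrt{m\nu}\,\|z\|\le\|z\|/m.$$
When $z=0$ both functions vanish, and we take $\lambda=1$.

Let $E=\{(x,y):yh(x)\le\|z\|/m\}$. This set contains every point with $yf_W(x)\le0$. A training sample in $E$ has $y_if_W(x_i)\le6\lambda/m\le1$, and hence $-\ell'(y_if_W(x_i))\ge1/4$. So the empirical measure satisfies $\mathbb P_n(E)\le4\mathcal E_S(W)$.

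The sets $E$ are indexed by $(A_1,U)$, which has $D=md+m(m+1)$ entries. We bound the number $\Pi$ of subsets that they cut out of $2n$ points. By Warren's theorem, $s$ polynomials of degree at most $4$ in $D$ variables take at most $(Cs)^D$ sign vectors in $\{-,0,+\}^s$ (Goldberg and Jerrum, 1995).

First fix the signs of the $2nm$ first-layer preactivations. Then $z$ is linear in $A_1$, and each coordinate of $U(z,\|z\|)$ has the form $a+b\sqrt q$, with $a,b,q$ polynomials of degrees at most $2,1,2$. Its sign is determined by the signs of $a$, $b$ and $a^2-b^2q$. Once these are also fixed, $yh-\|z\|/m$ has the same form. Three applications of Warren's theorem give $\log\Pi\le3D\log(Cmn)$.

The Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-\delta$, every set in the class satisfies
$$\mathbb P(E)-\mathbb P_n(E)\le2\sqrt{\mathbb P(E)\,\frac{\log\Pi+\log(4/\delta)}n}.$$
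Hence $\mathbb P(E)\le2\mathbb P_n(E)+4(\log\Pi+\log(4/\delta))/n$, which proves the theorem. ∎

### A.3 Proof of Corollary 3.7

For the stated $n$ we have $\Lambda\le C\log(md/(\varepsilon\delta))$. The width condition of Theorem 3.5 then holds with $\varepsilon/32$ in place of $\varepsilon$. Either algorithm reaches a point of $\mathcal V$ with $8\mathcal E_S\le\varepsilon/2$. The second term in Theorem 3.6 is at most $\varepsilon/2$ by the choice of $n$. ∎

### A.4 Proof of Theorem 3.8

**Part (i).** In the unit ball, at most $4/\beta^2$ neurons with $|\mu_{l,j}|>\beta$ are exposed. By (E2) of Lemma B.2, $N(W)\le K(M+\beta L)+4/\beta^2$. Take $\beta=L^{-1/3}$ and use $M\le1+\sqrt L$. This gives $\theta N(W)\le K\theta L^{2/3}\le K\nu^2\le\nu$.

**Part (ii).** Here constants in $O(\cdot)$ may depend on everything except $\theta$, $L$ and the residual weights.

*Outer layers.* By Wendel's theorem (1962), $k$ Gaussian vectors in $\mathbb R^d$ lie in a common halfspace through the origin with probability $2^{1-k}\sum_{i<d}\binom{k-1}i$. Apply this to each set of $m-1$ rows of $A_1^0$. With probability $1-e^{-cm}$, the vector $A_1^0x$ has at least two positive entries for every unit $x$.

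The vectors $z_i=\sigma(A_1^0x_i)$ then lie on distinct rays almost surely. Indeed, antipodal inputs give disjoint supports, and for any other pair all $2\times2$ minors of $(A_1^0x_i,A_1^0x_k)$ are nonzero.

Let $s_\pm=\sum_{j:v_j=\pm1}\sigma(\langle w^0_{L+1,j},\mathbf e\rangle)$. With probability $1-\delta/2$,
$$s_\pm\ge c\sqrt m,\qquad|s_+-s_-|\le C\sqrt{\log(1/\delta)},\qquad\|A^0_{L+1}\mathbf e\|\le C.$$
In each row that contributes to the larger sum, multiply the $\mathbf e$-component by $\min(s_+,s_-)/\max(s_+,s_-)$. The resulting matrix $\bar A$ is within $C\sqrt{\log(1/\delta)/m}$ of $A^0_{L+1}$ in Frobenius norm. The vector $\bar A\mathbf e$ has no zero entries, and near $\mathbf e$ we have $v^\top\sigma(\bar Az)=g^\top z$ with $g\perp\mathbf e$. Almost surely $g\ne0$, because $A^0_{L+1}P$ is independent of $A^0_{L+1}\mathbf e$.

Condition on the outer layers. There are finitely many labelings, so it suffices to treat one with probability $1-o(1)$.

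*A steering field.* Choose targets $u_i^*\perp\mathbf e$ with $y_i\rho(z_i)g^\top u_i^*>\Gamma$. Since $m-1\ge2$, a generic choice makes the points
$$u_i(s)=(1-s)\xi(z_i)+su_i^*$$
distinct for every $s\in[0,1]$. Fix $B>1+\max_{i,s}\|u_i(s)\|$. Let $o\sim N(0,2P/m)$ and $b\sim\mathrm{Unif}[-B,B]$ be independent, and put
$$\psi(u;o,b)=\mathbf 1\{\|o\|\le1\}\,\sigma(o^\top u-b).$$

The Gram matrix $H_{ik}(s)=\mathbb E[\psi(u_i(s))\psi(u_k(s))]$ is continuous in $s$. It is positive definite: for almost every $o$, the functions $b\mapsto\sigma(o^\top u_i(s)-b)$ have distinct kinks, and these lie in $(-B,B)$ when $\|o\|\le1$. Define
$$\chi(s;o,b)=\sum_{i,k}\dot u_i\,(H(s)^{-1})_{ik}\,\psi(u_k(s);o,b),\qquad V(s,u)=\mathbb E[\chi(s;o,b)\,\psi(u;o,b)].$$
Then $\chi\perp\mathbf e$, and $\|\chi\|\le\chi_*/2$ for some constant $\chi_*>0$. The field $V$ is Lipschitz in $u$, uniformly in $s$, and $V(s,u_i(s))=\dot u_i$.

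*Construction.* Let $q_l=\xi(p_l)$ and $r_l=e^{-\kappa\theta(l-1)}$. Lemma B.1 gives
$$\mathbb E\|q_l\|^2\le e^{-2\kappa\theta}\,\mathbb E\|q_{l-1}\|^2+C\theta^2,$$
and so $\mathbb E\|q_l\|^2\le C\theta$.

We modify only the last $L'=\lfloor(L-1)/2\rfloor$ blocks, and assign to them the times $s=0,1/L',\dots,1-1/L'$. Choose $\beta=\Theta(1/T)$ so that
$$\pi_\beta:=\mathbb P\big(N(0,2/m)\in[-2\beta,-\beta]\big)=\frac{\chi_*}{\theta L'}.$$

At such a block $l$, abbreviate $q=q_{l-1}$, $r=r_{l-1}$ and $\hat p=\hat p_{l-1}$. Note that $r\le e^{-\kappa T/2}=o(\beta)$. Let $Q$ be the plane rotation taking $\hat p$ to $\mathbf e$, so that $\|Q-I\|\le C\|q\|$. Then $o_j=Q(w^0_{l,j}-\mu_{l,j}\hat p)$ has the law of $o$, and it is independent of $\mu_{l,j}$ and of the earlier layers. Draw independent copies $b_j$ of $b$.

If $\mu_{l,j}\in[-2\beta,-\beta]$ and $\|o_j\|\le1$, *select* neuron $j$ with probability $\frac12+\chi_j(s;o_j,b_j)/\chi_*$. Replace each selected weight by
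$$w_{l,j}=w^0_{l,j}-\big(\mu_{l,j}+rb_j/\|Z(q)\|\big)\hat p,\qquad\text{so that }\ w_{l,j}^\top Z(q)=-rb_j.$$
Each change has norm at most $3\beta$. With probability $1-o(1)$, at most $2mL'\pi_\beta=O(1/\theta)$ neurons are selected. This gives both bounds on the residual weights.

*Tracking.* For the modified network, let $U_{l,i}=(\xi(x_{l,i})-q_l)/r_l$. Stop the process when some $\|U_{l,i}\|$ exceeds $B$. Before that time, with $U=U_{l-1,i}$, the original preactivation of a selected neuron at $Z(q+rU)$ is at most $-\beta+O(r)<0$. Its new preactivation is
$$r\big(o_j^\top U-b_j+O(\|q\|+r)\big).$$
Since $D\xi(\mathbf e)=P$, Lemma B.1 gives
$$U_{l,i}-U_{l-1,i}=\mathfrak n(B)+\theta\sum_{j\text{ selected}}\Big[P\mathbf e_j\,\psi(U;o_j,b_j)+O\big(\|q\|+r+\theta(1+\|A_l^0\|)\big)\Big].$$
Here $\mathbf e_j$ is a coordinate vector and $\mathfrak n$ is the noise term defined in Appendix B.

The partial sums of the noise terms have expected maximum $O(\theta\sqrt L)$. The error terms have expected total $O(\sqrt\theta+e^{-\kappa T/2}+\theta^2L)$. Because $\sum_jP\mathbf e_j=0$, the main term has conditional mean
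$$\theta\pi_\beta V(s,U)/\chi_*=V(s,U)/L',$$
and its conditional variances sum to $O(\theta^2L\pi_\beta)=O(\theta)$.

Thus $U_{l,i}$ stays within $o_P(1)$ of $\xi(z_i)$ on the unmodified blocks. It then follows the Euler scheme for $V$ with accumulated error $o_P(1)$. The straight path $u_i(s)$ solves that scheme exactly. By Gronwall's inequality, the process is not stopped with probability $1-o(1)$, and $U_{L,i}\to u_i^*$ in probability.

Lemma B.1 also gives $\rho(x_{L,i})r_L\to\rho(z_i)$ in probability, since the selected neurons add only $O(e^{-\kappa T/2})$ in total to the increments of $\log\rho$.

*Readout.* We have $q_L\to0$ in probability. An $o_P(1)$ change to one active row of $\bar A$ replaces $g$ by its projection $g'$ orthogonal to $Z(q_L)$. Then
$$f_W(x_i)=\rho(x_{L,i})\,g'^\top\big(Z(q_L+r_LU_{L,i})-Z(q_L)\big)\longrightarrow\rho(z_i)\,g^\top u_i^*$$
in probability. The randomized construction succeeds with probability $1-o(1)$, so a suitable $W$ exists with at least that probability. ∎

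## Appendix B. Proofs of Key Lemmas

We use three technical lemmas, proved in Appendix C.

Suppose a composition $\Psi$ of blocks has Jacobian $J=\prod_l(I+\theta D_lA_l)$ at $Z(u)$ for some gate choice. Its *chart map* and *chart Jacobian* are
$$\mathcal G(u)=\xi(\Psi Z(u)),\qquad\tilde J=D\xi(\Psi Z(u))\,J\,DZ(u).$$
Since $JZ(u)=\Psi Z(u)$, chart Jacobians multiply under composition. By the chain rule of Section 2, $\mathcal G(u)-\mathcal G(u')$ is the average of $\tilde J(u-u')$ along the segment from $u'$ to $u$. We write $\Psi_k$ and $\mathcal G_k$ for the maps of window $k$, with a superscript $0$ at initialization.

For a Gaussian block with matrix $A$, the symbol $\mathfrak n(b)$ denotes any term $\theta X+\theta^2Y$ with $\mathbb EX=0$ and $\|X\|+\|Y\|\le Cb(1+\|A\|)^3$. Along a trajectory, the expectation is conditional on the earlier layers. By Doob's inequality, the partial sums of $L$ such terms have expected maximum at most $Cb\sqrt m\,\theta\sqrt L$ when $\theta^2L\le1$. The factor $\sqrt m$ covers matrix-valued terms.

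**Lemma B.1 (One block).** Let $\Psi$ be one block with i.i.d. $N(0,2/m)$ weights and $\theta\le1$. For fixed $u,u'\in\Omega$,
$$e^{\kappa\theta}\mathcal G(u)=u+\mathfrak n(1),\qquad e^{\kappa\theta}\big(\mathcal G(u)-\mathcal G(u')\big)=u-u'+\mathfrak n(\|u-u'\|),$$
$$e^{\kappa\theta}\tilde J=I+\mathfrak n(1),\qquad\log\rho(\Psi Z(u))=\kappa\theta+\mathfrak n(1).$$

Let $\mathcal N$ be a $\theta$-net of the unit vectors in $\mathcal K$, of size at most $(3/\theta)^m$. Given $z'\in\mathcal N$ and a window with blocks relabeled $s=1,2,\dots$, put $\bar z_s=\Phi_{\theta s}(z')$. Let $\bar D_s$ be the gate matrix of $A_s^0\bar z_{s-1}$.

Finally, let $q_{(k)}$ be the chart coordinate of the reference trajectory $p_l$ at the entrance of window $k$. Let $\tilde J_k^0$ be the chart Jacobian of $\Psi^0_k$ there, and put $\Pi_k=e^{\kappa T_k}\tilde J^0_k\cdots\tilde J^0_1$, with $\Pi_0=I$.

**Lemma B.2 (Initialization).** With probability at least $1-\delta$, the following hold for every window $k$.

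- **(E1)** $\max_{l\in I_k}\|A_l^0\|\le K$ and $\theta\sum_{l\in I_k}\|A_l^0\|\le C$.
- **(E2)** For every $\beta>0$, at most $K(1+\beta|I_k|)$ neurons in $I_k$ have $|\mu_{l,j}|\le\beta$. If $T>2$, then for each $j$ at least $|I_k|/5$ layers $l\in I_k$ have $\mu_{l,j}\ge m^{-1/2}$.
- **(E3)** For every $z'\in\mathcal N$, all partial sums of $\theta(\bar D_sA_s^0-\mathbb E\bar D_sA_s^0)$ have norm at most $\theta^{1/3}$. For every $\beta\ge\theta^{1/3}$, at most $K\beta/\theta$ pairs $(s,j)$ have $|\langle w^0_{s,j},\bar z_{s-1}\rangle|\le\beta$.
- **(E4)** $\|\Pi_k-I\|\le K\nu$, and $|\log\rho(p_l)-\kappa\theta(l-1)|\le K\nu$ for $l\in I_k$.

**Lemma B.3 (One window).** On this event, let $\|W-W^0\|\le1$ and fix a budget. Inside a window, all compositions of consecutive blocks are $C$-Lipschitz and all their Jacobians have norm at most $C$. Moreover:

(a) For every $u\in\Omega$ and every gate choice in window $k$,
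$$\|\mathcal G_k(u)-e^{-\kappa t_k}u\|+\|\tilde J-e^{-\kappa t_k}I\|+|\log\rho(\Psi_kZ(u))-\kappa t_k|\le K\theta^{1/3}.$$

(b) Every trajectory started in $\mathcal K$ enters window $k$ with chart coordinate in the convex set $\Omega_k=\{u\in\Omega:\|u-q_{(k)}\|\le Ca_k\}$.

(c) For $u\in\Omega_k$, the trajectory from $Z(u)$ through window $k$ stays within $Ca_k$ of the trajectory from $Z(q_{(k)})$ under $W^0$. Along it, every unexposed neuron with $|\mu_{l,j}|>K_1a_k$ has a nonzero preactivation with the sign of $\mu_{l,j}$.

### B.1 Proof of Lemma 4.1: the stack is a boost

The errors in Lemma B.3(a) are too large to sum over all windows. We therefore compare each window with the reference trajectory, whose errors cancel by (E4).

Fix $W\in\mathcal V$ and a budget, and let $n_k$ count the exposed neurons in window $k$. Take $u\in\Omega_k$ and any gate choice. By Lemma B.3(c) and (E2), at most $n_k+Ka_k/\theta$ gates differ from those of the reference trajectory. Each changes one factor of the Jacobian by at most $K\theta$. The changes in the weights contribute
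$$\theta\sum_{l\in I_k}\|A_l-A_l^0\|\le2\sqrt\theta\,\tau_k\le2a_k.$$
The factors $D\xi$ and $DZ$ change by at most $Ca_k$. Combining this with Lemma B.3(a), applied to both $W$ and $W^0$, gives
$$\|\tilde J-\tilde J_k^0\|+\big|\log\rho(\Psi_kZ(u))-\log\rho(\Psi^0_kZ(q_{(k)}))\big|\le\omega_k,\tag{B.1}$$
where $\omega_k=K\min(\theta^{1/3},a_k)+K\theta n_k$. By (4.1) and the definition of $\mathcal V$, we have $\sum_k\omega_k\le K\nu$.

Let $z^{(k)}$ be the image of $z\in\mathcal K$ after $k$ windows. Summing (B.1) and using (E4) yields
$$|\log\rho(z^{(k)})-\log\rho(z)-\kappa T_k|\le K\nu.\tag{B.2}$$
This gives the bound on $\lambda$.

Next, suppose $b_k=(\tilde J_k^0+E_k)b_{k-1}$ for $k>k_0$, with $\|E_k\|\le\omega_k$. The vectors $b_k'=e^{\kappa T_k}\Pi_k^{-1}b_k$ satisfy $\|b'_k-b'_{k-1}\|\le C\omega_k\|b'_{k-1}\|$. With (E4), this gives
$$\|e^{\kappa(T_k-T_{k_0})}b_k-b_{k_0}\|\le K\nu\|b_{k_0}\|.\tag{B.3}$$
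By (B.1), this estimate applies to products of chart Jacobians along any trajectory. Since $\Omega_k$ is convex, it also applies to the difference of the chart coordinates of two trajectories. In particular,
$$\xi(z^{(k)})=\xi(\mathbf e^{(k)})+e^{-\kappa T_k}\big(\xi(z)+O(K\nu)\big).\tag{B.4}$$

Let $q=\xi(\Psi_W\mathbf e)$ and $\bar p=Z(q)$. Iterating Lemma B.3(a) gives $\|q\|\le K\theta^{1/3}$, so $\|\bar p-\mathbf e\|\le K\nu$. By (B.4),
$$\Psi_W(z)=\lambda\rho(z)\,RZ(q+b/R),\qquad b=\xi(z)+O(K\nu).$$
Finally,
$$RZ(q+b/R)=R\bar p+b-\frac{q^\top b}2\,\mathbf e-\frac{\|b\|^2}{4R}\,\mathbf e=R\bar p+\phi(z)+O(K\nu).\qquad∎$$

### B.2 Proof of Lemma 4.2: gradient lower bounds

Let $z_i=\sigma(A_1^0x_i)$ and $\alpha_j=m^{-1/2}c^*(\sqrt{m/2}\,w^0_{1,j})$, so that $\|\alpha\|\le1$. Given the sample, we have $\mathbb E\,y_i\alpha^\top z_i\ge\sqrt2\gamma$, $\mathbb E\|z_i\|^2=1$ and $\mathbb E\,\mathbf e^\top z_i=\kappa$. By the Hoeffding and Bernstein inequalities, with probability $1-\delta$ we have, for all $i$,
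$$y_i\alpha^\top z_i\ge\gamma,\qquad\big|\|z_i\|-1\big|+|\mathbf e^\top z_i-\kappa|\le c_1\gamma.\tag{B.5}$$
Also $\|A^0_{L+1}\|\le C$ with probability $1-\delta$.

We have $\|x_{1,i}-z_i\|\le c_1\gamma$ and $\gamma\le1$. Hence $\rho(x_{1,i})$ is close to $(1+\kappa)/2\approx0.78$. Writing $\xi_i=\xi(x_{1,i})$, we also have
$$\|\xi_i\|^2/4=\kappa'+O(c_1\gamma),\qquad\kappa':=\frac{1-\kappa}{1+\kappa}<0.3 .$$
Let $h_i=R\bar p+\phi(x_{1,i})+r_i$ be the bracket in Lemma 4.1. Then
$$x_{L,i}=\lambda_i'h_i\ \text{ with }\ \lambda'_i\in[\tfrac12,1],\qquad F_i=v^\top\sigma(A_{L+1}h_i),\qquad\mathbf e^\top h_i\ge R/2,\qquad\|h_i\|\le CR.\tag{B.6}$$

**The margin survives.** Let $a=P\alpha+t\mathbf e$, where $t$ solves
$$R(P\alpha)^\top\bar p+t\,(R\,\mathbf e^\top\bar p-\kappa'/R)=(1-\kappa')\,\alpha^\top\mathbf e.$$
The coefficient of $t$ is at least $R/2$, and $|(P\alpha)^\top\bar p|\le\sqrt\nu$. Hence $\|a\|\le4$. By this choice of $t$,
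$$a^\top h_i=\alpha^\top Z(\xi_i)+O(c_1\gamma+\sqrt\nu)=\frac{\alpha^\top x_{1,i}}{\rho(x_{1,i})}+O(c_1\gamma).$$
For small $c_1$, it follows that $y_ia^\top x_{L,i}\ge\gamma/4$.

**Many last-layer neurons are active.** The vectors $h_i^0=R\mathbf e+\phi(z_i)$ are independent of $A^0_{L+1}$ and have norm at least $R/2$. Since $\mathbb P(N(0,2)\ge1)>0.23$, with probability $1-\delta$ each $A^0_{L+1}h_i^0$ has at least $m/5$ entries that are at least $R/(2\sqrt m)$. Also $\|A_{L+1}h_i-A^0_{L+1}h_i^0\|\le Cc_1R$, so at most $Cc_1^2m$ of these entries stop being positive. Every gate choice therefore has $\operatorname{tr}D_{L+1,i}\ge m/10$.

**Conclusion.** Put $\zeta_i=y_i\ell'(y_if_W(x_i))/n$. For any gate choice, $G_{L+1}=\sum_i\zeta_iD_{L+1,i}\,v\,x_{L,i}^\top$. For every vector $b$, this gives
$$\langle G_{L+1},vb^\top\rangle=\sum_i\zeta_i\,(\operatorname{tr}D_{L+1,i})\,b^\top x_{L,i}.\tag{B.7}$$
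The same formula holds for convex combinations, with averaged gates. With $b=-a$, the right side is at least $cm\gamma\,\mathcal E_S(W)$. Since $\|va^\top\|_F\le4\sqrt m$, part (i) follows.

For (ii), correctly classified samples have $|\ell'|\le e^{-\Lambda}\le1/m$. Thus $\mathsf p\ge\mathcal E_S-1/m\ge\mathcal E_S/2$. The misclassified samples share one label and have $|\ell'|\ge1/2$. With $b=\mathbf e$, the right side of (B.7) therefore has absolute value at least
$$c\,\mathsf p\,mR-CR\ge c'\,\mathsf p\,mR.$$
This proves the lower bound on $\|G\|$. Each row of $G_{L+1}$ has norm at most $CR\,\mathcal E_S\le CR\,\mathsf p$, which proves the last claim. ∎

### B.3 Proof of Lemma 4.3: loss after saturation

We keep the notation of B.2 and drop the subscript $L+1$.

Given the first layer, $v^\top\sigma(A^0h_i^0)$ has mean zero and is sub-Gaussian at scale $CR$. So it is $O(R\sqrt\Lambda)$ for all $i$, with probability $1-\delta$. It differs from $F_i(W^0)$ by at most $CR\sqrt{m\nu}$. This proves the first claim.

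For the second claim, it suffices to show that all $F_i$ lie within $C\Lambda$ of one number. Indeed, an unsaturated network has some $F_i\le2\Lambda$ and some $F_k\ge-2\Lambda$, so all its outputs are then $O(\Lambda)$.

Put $b=RA\bar p$, $b^0=RA^0\mathbf e$ and $s_i=A^0\phi(z_i)$. The map $\phi$ is $C$-Lipschitz near $z_i$, so $\|Ah_i-b-s_i\|\le C\sqrt{\Lambda/m}$. Therefore
$$F_i-v^\top\sigma(b)=\sum_jv_j\big[\sigma(b_j+s_{ij})-\sigma(b_j)\big]+O(\sqrt\Lambda).\tag{B.8}$$
By hypothesis, $|b_j-b_j^0|\le R\beta$ with $\beta=C\sqrt\Lambda/m$. Set $\bar s=C\sqrt{\Lambda/m}$. With probability $1-C\delta$, the following hold for all $i$.

- We have $\max_j|s_{ij}|\le\bar s$.
- The sum in (B.8), evaluated at $b^0$, is $O(\sqrt\Lambda)$. This is because its brackets are i.i.d. over $j$ and bounded by $|s_{ij}|$, and $\sum_jv_j=0$.
- At most $Cm^{3/2}(\bar s/R+\beta)+C\Lambda$ indices satisfy $|b_j^0|\le\bar s+R\beta$, by Chernoff's bound.

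The function $t\mapsto\sigma(t+s_{ij})-\sigma(t)$ is $1$-Lipschitz, has oscillation at most $\bar s$, and is constant on each side of $[-\bar s,\bar s]$. Replacing $b^0$ by $b$ thus affects only the indices in the last item, each by at most $\min(\bar s,R\beta)$. The total change is at most
$$Cm^{3/2}\bar s\beta+C\Lambda\bar s\le C\Lambda.\qquad∎$$

### B.4 Proof of Lemma 4.4: the gradient is spread over layers

Fix a gate choice, and let $g_{l,i}$ be the backpropagated derivative of $f_W(x_i)$ with respect to $x_{l,i}$.

**Step 1: the backward pass does not explode unless the output does.** We claim that
$$\|g_{l,i}\|\le C\big(\sqrt m+|f_W(x_i)|\big).\tag{B.9}$$
Jacobians inside a window are bounded, so we may assume that $x=x_{l,i}$ is at the exit of a window. Any unit vector $a$ can be written as
$$a=t\,x+\rho(x)DZ(\xi(x))\,b,\qquad|t|+\|b\|\le C/\rho(x).$$
The Jacobian of the next window sends $x$ to its image. It therefore changes these coordinates by $t\mapsto t+O(\|b\|)$ and $b\mapsto\tilde Jb$.

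By (B.3), the vectors $b$ decay geometrically, so the final $t$ satisfies $|t|\le C/\rho(x)\le C$. By (B.2) and (B.3), the final $b$ satisfies $\rho(x_{L,i})\|b\|\le C$. Now $g_{L,i}^\top x_{L,i}=f_W(x_i)$ and $\|g_{L,i}\|\le C\sqrt m$, which proves (B.9).

Since $|\ell'(z)|(1+|z|)\le1+\ell(z)$, it follows that
$$\sum_i|\zeta_i|\,\|g_{l,i}\|\le K(1+L_S(W)).\tag{B.10}$$

**Step 2: neurons that are not active on all samples have bounded output.** Let $D_l^+$ be the diagonal indicator of the neurons in layer $l$ whose preactivation is positive on every sample. For $l\in I_k$, write $x_{l-1,i}=\rho_iY_i$, where $\rho_i$ is the value of $\rho$ for sample $i$ at the entrance of the window. By (B.2), (B.4) and Lemma B.3,
$$\rho_i\le Ce^{\kappa T_{k-1}},\qquad\|Y_i-Y_{i'}\|\le Ce^{-\kappa T_{k-1}}.$$
If $w^\top Y_{i'}\le0$ for one sample $i'$, then $w^\top x_{l-1,i}\le C\|w\|$ for every $i$. Hence
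$$\sigma(A_lx_{l-1,i})=D_l^+A_lx_{l-1,i}+O(K).\tag{B.11}$$

**Step 3: an identity between adjacent layers.** We have $G_l=\theta\sum_i\zeta_iD_{l,i}\,g_{l,i}\,x_{l-1,i}^\top$. Define its ungated version
$$H_l=\sum_i\zeta_i\,g_{l,i}\,x_{l-1,i}^\top .$$
We evaluate $\sum_i\zeta_ig_{l,i}x_{l,i}^\top$ in two ways, using the backward recursion for $g_{l,i}$ and the forward recursion for $x_{l,i}$. With (B.10) and (B.11), this gives
$$H_{l+1}+A_{l+1}^\top G_{l+1}=H_l\,(I+\theta A_l^\top D_l^+)+O\big(K\theta(1+L_S)\big).$$
The relation is linear in $(H,G)$, and $D_l^+$ does not depend on the gate choice. It therefore holds for every $G\in\partial L_S(W)$, with $H$ averaged in the same way.

Within a window, products of the matrices $I+\theta A_l^\top D_l^+$, or of their inverses, are bounded by $C$. They act on the right, so they do not mix rows. Also $\sum_{l\in I_k}\|G_l\|\le2\theta^{-1/2}\|G_{I_k}\|$. For any $l,l'\in I_k$, we obtain
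$$\|\mathbf e_j^\top H_l\|\le C\|\mathbf e_j^\top H_{l'}\|+K\theta^{-1/2}\|G_{I_k}\|+K(1+L_S).\tag{B.12}$$

**Step 4: choice of $l'$.** The window is late, so $T>2$ and $K_1a_k<m^{-1/2}$. At most $4m$ neurons with $\mu_{l',j}\ge m^{-1/2}$ are exposed. By (E2) and Lemma B.3(c), neuron $j$ is therefore active on every sample in at least $1/(10\theta)$ layers $l'\in I_k$. In these layers $\mathbf e_j^\top G_{l'}=\theta\,\mathbf e_j^\top H_{l'}$, so one of them satisfies
$$\|\mathbf e_j^\top H_{l'}\|\le C\theta^{-1/2}\|G_{I_k}\|.$$

By Lemma B.3(c), the neuron $(l,j)$ in the statement has the same nonzero preactivation sign on all samples. If the sign is negative, its gradient is zero. Otherwise its gradient is $\theta\,\mathbf e_j^\top H_l$, and (B.12) completes the proof. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma B.1: one block

Put $z=Z(u)$, and let $D$ be the gate matrix of $Az$. Gaussian integration gives
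$$\mathbb E\,\sigma(Az)=\kappa\|z\|\mathbf e,\qquad\mathbb E[DA]=\kappa\,\mathbf e\hat z^\top.\tag{C.1}$$
These are the vector field of $\Phi_t$ and its derivative.

The segment from $z$ to $z+\theta\sigma(Az)$ lies in $\mathcal K\cap\{\|\cdot\|\ge1\}$. Taylor's formula with integral remainder therefore gives
$$\mathcal G(u)=u+\theta\,\xi'(z)\sigma(Az)+\theta^2Y(u),$$
where $\xi'$ is the derivative of $\xi$. The coefficients of $\theta$ and $\theta^2$ are bounded and Lipschitz on $\Omega$, with constants $C(1+\|A\|)^3$.

By (C.1) and (2.2), the coefficient of $\theta$ has mean $-\kappa u$, and its derivative has mean $-\kappa I$. Multiplying by $e^{\kappa\theta}=1+\kappa\theta+O(\theta^2)$ gives the first three identities. The same expansion of $\log\rho$, whose first-order coefficient has mean $\kappa$, gives the fourth. ∎

### C.2 Proof of Lemma B.2: initialization

There are at most $L\le\theta^{-2}$ windows, each with at most $4/\theta$ blocks.

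**(E1).** We have $\mathbb E\|A_l^0\|\le2\sqrt2$. Gaussian concentration and a union bound over $l$ give the first claim. The sum $\theta\sum_{l\in I_k}\|A_l^0\|$ has bounded mean and is $2\sqrt\theta$-Lipschitz in the underlying standard Gaussians. It therefore exceeds $C$ with probability at most $e^{-c/\theta}$.

**(E2).** The $\mu_{l,j}$ are independent, and $\mathbb P(|\mu_{l,j}|\le\beta)\le\sqrt m\,\beta$. For $\beta=2^i/|I_k|$ with $i\ge0$, Chernoff's bound shows that the count exceeds $K2^i$ with probability at most $e^{-K2^i}$. Summing over $i$ and $k$, and using monotonicity in $\beta$, proves the first claim. The second fails with probability at most $e^{-c/\theta}$ for each $j$ and $k$, because $\mathbb P(\mu_{l,j}\ge m^{-1/2})>0.23$.

**(E3).** For fixed $z'$, the points $\bar z_s$ are deterministic and have norm at least $1$. Each entry of a partial sum is centered and sub-Gaussian at scale $C\sqrt\theta$. It exceeds $\theta^{1/3}/m$ in absolute value with probability at most $2\exp(-c\theta^{-1/3}/m^2)$. The counting claim follows as in (E2), using $\beta=2^i\theta^{1/3}$, with failure probability at most $\exp(-2^i\theta^{-2/3})$.

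After the union bounds over windows, entries, partial sums and $\mathcal N$, the $\theta$-dependent failure probabilities above total at most
$$(C/\theta)^{Cm}\exp(-c\theta^{-1/3}/m^2).$$
This is less than $\delta/4$, because $\theta\le(\delta/m)^{8C_0}$.

**(E4).** Apply Lemma B.1 along the reference trajectory. The increments of $\log\rho(p_l)-\kappa\theta(l-1)$ are of type $\mathfrak n(1)$. So are the increments of the running product of the matrices $e^{\kappa\theta}\tilde J$, until that product first moves to distance more than $1$ from $I$. By Doob's and Markov's inequalities, both stopped sums stay below $K\theta\sqrt L\le K\nu<1$ with probability $1-\delta/4$. On this event the stopping never occurs. ∎

### C.3 Proof of Lemma B.3: one window

Cauchy–Schwarz gives $\theta\sum_{l\in I_k}\|A_l-A_l^0\|\le2\sqrt\theta\,\tau_k$. With (E1), it follows that $\prod_{l\in I_k}(1+\theta\|A_l\|)\le C$. This proves the Lipschitz and Jacobian bounds.

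By Gronwall's inequality, if $\|z\|,\|z'\|\le2$, then the trajectories from $z$ under $W$ and from $z'$ under $W^0$ stay within distance
$$C\big(\|z-z'\|+\sqrt\theta\,\tau_k\big)\tag{C.2}$$
of each other throughout the window.

**(a).** By homogeneity, it suffices to start from a unit vector $z\in\mathcal K$. Let $z_s$ be its trajectory, and let $D_s$ and $J_s$ be its gates and partial Jacobians. Choose $z'\in\mathcal N$ within $\theta$ of $z$. Put $\bar J_s=D\Phi_{\theta s}(z')$ and $B_s=\mathbb E[\bar D_sA_s^0]$. By (C.1),
$$\bar z_s=(I+\theta B_s)\bar z_{s-1}+O(\theta^2),\qquad\bar J_s=(I+\theta B_s)\bar J_{s-1}+O(\theta^2).$$
Both sequences have bounded norm and bounded total variation. Summation by parts and (E3) therefore give
$$\bar z_s=z'+\theta\sum_{r\le s}\sigma(A_r^0\bar z_{r-1})+O(\theta^{1/3}),\qquad\bar J_s=I+\theta\sum_{r\le s}\bar D_rA_r^0\bar J_{r-1}+O(\theta^{1/3}).$$
The first identity and Gronwall's inequality yield $\|z_s-\bar z_s\|\le C\theta^{1/3}$.

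Consequently, $D_s$ and $\bar D_s$ can differ at $j$ only if
$$\|w_{s,j}-w^0_{s,j}\|>\theta^{1/3}\qquad\text{or}\qquad|\langle w^0_{s,j},\bar z_{s-1}\rangle|\le K\theta^{1/3}.$$
There are at most $\theta^{-2/3}$ pairs of the first kind, and at most $K\theta^{-2/3}$ of the second by (E3). Hence
$$\theta\sum_s\|D_sA_s-\bar D_sA_s^0\|\le K\theta^{1/3}.$$
A second application of Gronwall's inequality gives $\|J_s-\bar J_s\|\le K\theta^{1/3}$.

Replacing $z'$ by $z$ changes $\Phi_{t_k}$ and its derivative by $O(\theta)$. Passing to the coordinates $(\log\rho,\xi)$ and using (2.2) proves (a).

**(b).** Let $d_k$ be the supremum of the distance between $q_{(k)}$ and the chart coordinate of a trajectory entering window $k$. Then $d_1\le2$. If there is more than one window, (a) shows that $\mathcal G_k$ is Lipschitz on $\Omega$ with constant $e^{-\kappa}+K\theta^{1/3}\le2/3$. Together with (C.2), this gives
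$$d_{k+1}\le\tfrac23d_k+C\sqrt\theta\,\tau_k.$$
Therefore $d_k\le Ca_k$.

**(c).** The first claim is (C.2). Both trajectories have norm at least $1$, so their directions satisfy $\|\hat x_{l-1}-\hat p_{l-1}\|\le Ca_k$. For an unexposed neuron,
$$|\langle w_{l,j},\hat x_{l-1}\rangle-\mu_{l,j}|<|\mu_{l,j}|/2+C\|w^0_{l,j}\|\,a_k.$$
By (E1), we can choose $K_1$ so that the right side is less than $|\mu_{l,j}|$ whenever $|\mu_{l,j}|>K_1a_k$. ∎
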